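\documentclass[graybox]{svmult}

\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newtheorem{assumption}{Assumption}

\begin{document}

\title*{Extension operators and the size of coarse spaces for heterogeneous Helmholtz problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Extension operators and the size of coarse spaces}
\institute{}

\maketitle

\abstract{
Parolin and Nataf~\cite{PN} proved that a two-level Schwarz method built on
extended eigenproblems with threshold \(\tau\) contracts by a factor of order
\(\sqrt{\tau}\) in the energy norm, provided its coarse problem is stable.
They leave the extension operators free and show that the coarse space is
finite dimensional.
We determine, at the continuous level in dimension \(d=2,3\), what can be gained
by changing either ingredient.
Consider Lipschitz subdomains of unit size, each with a flat face from which the
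partition of unity grows linearly over a width \(\delta\), and extension layers
of width \(\varepsilon\).
For all extension operators and all coarse spaces, a contraction factor \(\rho\)
requires on average at least
\(c\min\{\delta\rho,(\varepsilon\delta^{2}\rho^{2})^{1/3}\}^{1-d}\)
coarse functions per subdomain, up to a remainder
\(O(\delta^{1-d}+\omega^{d})\) at frequency \(\omega\geq1\).
One extension operator minimizes all local eigenvalues at once, and with it the
coarse space of~\cite{PN} has this size for \(\tau\sim\rho^{2}\).
No such bound holds for the asymptotic rate.
On checkerboards and similar decompositions with cross points, the extension
operators alone can prescribe the spectrum of the one-level iteration outside any
disc centered at the origin.
This last result gives no control of their norms.
}

\section{ORAS method and extension operators}

\noindent
\textbf{Model problem.}
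Let \(d\in\{2,3\}\), let \(\Omega\subset\mathbb{R}^{d}\) be a bounded Lipschitz
domain, and let \(\mu,\nu\) be measurable functions bounded above and below by
positive constants.
For \(D\subset\Omega\) we use the forms of~\cite{PN},
\begin{align*}
a_{D}(u,v)&:=\int_{D}(\mu\nabla u\cdot\nabla\bar v-\omega^{2}\nu u\bar v)
 -\imath\omega\int_{\partial D\cap\partial\Omega}u\bar v,\\
b_{D}(u,v)&:=a_{D}(u,v)-\imath\omega\int_{\partial D\setminus\partial\Omega}u\bar v,\\
c_{D}(u,v)&:=\int_{D}(\mu\nabla u\cdot\nabla\bar v+\omega^{2}\nu u\bar v),
\qquad \|u\|_{D}^{2}:=c_{D}(u,u).
\end{align*}
Orthogonality and operator norms always refer to \(c_{D}\).
With \(a:=a_{\Omega}\), the Helmholtz problem is to find \(u\in H^{1}(\Omega)\)
such that \(a(u,v)=l(v)\) for all \(v\in H^{1}(\Omega)\).

If \(d=3\) we also suppose that \(\mu\) is Lipschitz.
Unique continuation then holds in both dimensions: a solution of
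\(\nabla\cdot(\mu\nabla u)+\omega^{2}\nu u=0\) in a connected open set is zero if
it vanishes in a ball.
Consequently the problem defined by \(b_{D}\) is well-posed on every Lipschitz
domain \(D\subset\Omega\), see~\cite{Al,GS}.

\smallskip
\noindent
\textbf{Decomposition.}
We take the subdomain size as unit of length, and assume \(\omega\geq1\) and
\(0<\delta,\varepsilon\leq1\).
The subdomains \(\Omega_{1},\dots,\Omega_{J}\subset\Omega\) are Lipschitz domains
of diameter at most \(1\).
The functions \(\chi_{j}\geq0\) are Lipschitz in \(\Omega\), vanish outside
\(\Omega_{j}\), and satisfy \(\sum_{j}\chi_{j}=1\) and
\(|\nabla\chi_{j}|\leq1/\delta\).
Products \(\chi_{j}v\) are extended by zero.
The extended subdomains are Lipschitz domains with
\[
\{x\in\Omega:\operatorname{dist}(x,\Omega_{j})<\varepsilon\}
\subset\widetilde{\Omega}_{j}\subset
\{x\in\Omega:\operatorname{dist}(x,\Omega_{j})<2\varepsilon\}.
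\]
We write \(b_{j}:=b_{\Omega_{j}}\) and denote the interface, the exterior and the
layer by
\[
\Gamma_{j}:=\partial\Omega_{j}\setminus\partial\Omega,\qquad
O_{j}:=\Omega\setminus\overline{\Omega_{j}},\qquad
L_{j}:=\widetilde{\Omega}_{j}\setminus\overline{\Omega_{j}}.
\]
The sets \(O_{j}\) are assumed to be Lipschitz, and each subdomain is within
distance \(4\) of at most \(\Lambda\) subdomains, itself included.

In Sections~1 and~2, the constants \(c,C>0\) depend only on \(d\), \(\Lambda\),
the upper and lower bounds of \(\mu,\nu\), the local Lipschitz character of
\(\Omega,\Omega_{j},O_{j}\), and the number \(\alpha\) of
Assumption~\ref{hyp:face} below.
They do not depend on \(J,\omega,\delta,\varepsilon\), on the extension
operators, or on the stability constants of the Helmholtz problems.

\smallskip
\noindent
\textbf{Extension operators.}
Let \(V_{j}^{0}\subset H^{1}(\Omega_{j})\) consist of the functions whose
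extension by zero belongs to \(H^{1}(\Omega)\).
A bounded linear map \(E_{j}:H^{1}(\Omega_{j})\to H^{1}(\Omega)\) is
\emph{admissible} if \(E_{j}v=v\) in \(\Omega_{j}\), \(E_{j}v=0\) outside
\(\widetilde{\Omega}_{j}\), and \(E_{j}\) extends the elements of \(V_{j}^{0}\)
by zero.
These are the properties used in~\cite{PN}.
We write \(E=(E_{j})_{j}\).
An example is the extension \(E_{j}^{0}v\) of least energy norm among those that
vanish outside \(\widetilde{\Omega}_{j}\).

\smallskip
\noindent
\textbf{Error propagation.}
The one-level Optimized Restricted Additive Schwarz (ORAS) method updates
\(u^{n}\) by \(\sum_{j}\chi_{j}v_{j}\), where
\(b_{j}(v_{j},v)=l(E_{j}v)-a(u^{n},E_{j}v)\) for all \(v\in H^{1}(\Omega_{j})\).
Each step applies \(T_{E}:=\sum_{j}\chi_{j}R_{j}\) to the error, where
\begin{equation}\label{eq:R}
b_{j}(R_{j}u,v)=b_{j}(u,v)-a(u,E_{j}v)=-p_{j}(u,E_{j}v),
\qquad\forall v\in H^{1}(\Omega_{j}),
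\end{equation}
and \(p_{j}(u,w):=a_{O_{j}}(u,w)+\imath\omega\int_{\Gamma_{j}}u\bar w\).
The function \(R_{j}u\) depends only on \(u|_{\widetilde{\Omega}_{j}}\), and lies
in the space of local solutions
\[
\mathcal{H}_{j}:=\{z\in H^{1}(\Omega_{j}):b_{j}(z,v)=0\ \ \forall v\in V_{j}^{0}\}.
\]

The eigenvalues \(\lambda_{j,1}\geq\lambda_{j,2}\geq\dots\) of the extended
eigenproblem of~\cite{NP,PN} are the squared singular values of the compact
operator \(\chi_{j}R_{j}:H^{1}(\widetilde{\Omega}_{j})\to H^{1}(\Omega_{j})\).
Let \(\Pi_{j}\) be the orthogonal projection on the span of the eigenvectors with
\(\lambda_{j,n}>\tau\).
The coarse space \(U_{\tau}\) is the sum of the ranges of the operators
\(\chi_{j}R_{j}\Pi_{j}\).
The proof of~\cite[Th.~1]{PN} gives
\begin{equation}\label{eq:PN}
\big\|T_{E}-\textstyle\sum_{j}\chi_{j}R_{j}\Pi_{j}\big\|\leq\Lambda\sqrt{\tau},
\qquad
\|(\mathrm{I}-P_{0})T_{E}\|\leq\sigma\Lambda\sqrt{\tau}.
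\end{equation}
Only the second bound requires that the Galerkin projection \(P_{0}\) on
\(U_{\tau}\) exists and satisfies \(\|\mathrm{I}-P_{0}\|\leq\sigma\).

Any coarse correction of dimension \(N\), applied before, after or together with
the local solves, changes \(T_{E}\) by an operator of rank at most \(N\).
We therefore study
\[
N_{E}(\rho):=\min\{\operatorname{rank}Q:\ \|T_{E}-Q\|\leq\rho\},\qquad\rho>0.
\]
The relevant length is
\begin{equation}\label{eq:ell}
\ell(\rho):=\min\{\delta\rho,\ (\varepsilon\delta^{2}\rho^{2})^{1/3}\}.
\end{equation}
It is the inverse function of
\(\Phi(r):=(r/\delta)\max\{1,r/\varepsilon\}^{1/2}\), and
\begin{equation}\label{eq:scaling}
t^{2/3}\ell(\rho)\leq\ell(t\rho)\leq t\,\ell(\rho),\qquad t\geq1.
\end{equation}

\smallskip
\noindent
\textbf{Preliminary estimates.}
For a real Lipschitz function \(\eta\) and \(z\in H^{1}(D)\), the product rule
gives the Caccioppoli identity (compare~\cite[Prop.~1]{PN})
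\begin{equation}\label{eq:cacc}
\|\eta z\|_{D}^{2}=\operatorname{Re}b_{D}(z,\eta^{2}z)
+\int_{D}\big(\mu|\nabla\eta|^{2}+2\omega^{2}\nu\eta^{2}\big)|z|^{2}.
\end{equation}
For \(D=\Omega_{j}\) or \(O_{j}\), we denote by \(\mathcal{E}\) Stein's extension
operator from \(D\) to \(\mathbb{R}^{d}\).
Its norm is at most \(C\) in both \(L^{2}\) and \(H^{1}\)~\cite[Ch.~VI]{St}.
Below, a \emph{condition} is the vanishing of one bounded linear functional.

The next lemma combines Caccioppoli and Poincar\'e inequalities as
in~\cite{BH,BL}, on a mesh graded towards the boundary as in~\cite{KM}.

\begin{lemma}\label{lem:codim}
(i) Let \(D=\Omega_{j}\) or \(O_{j}\).
Under at most \(C\omega^{d}\) conditions, a function \(v\in H^{1}(D)\) that
vanishes outside \(\widetilde{\Omega}_{j}\) satisfies
\[
\omega^{2}\int_{D}\nu|v|^{2}\leq\tfrac14\|v\|_{D}^{2},
\qquad\text{hence}\qquad
\operatorname{Re}a_{D}(v,v)\geq\tfrac12\|v\|_{D}^{2}.
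\]
(ii) Let \(r>0\).
Under at most \(C(r^{1-d}+\omega^{d})\) conditions, \(z\in\mathcal{H}_{j}\)
satisfies
\[
\|z\|_{L^{2}(\Omega_{j})}\leq Cr\|z\|_{\Omega_{j}},
\qquad
\|\chi_{j}z\|_{\Omega_{j}}\leq C(r/\delta)\|z\|_{\Omega_{j}}.
\]
\end{lemma}
\begin{proof}
(i) Take a grid of side \(c/\omega\).
Require \(\mathcal{E}v\) to have zero mean on each cube meeting
\(\widetilde{\Omega}_{j}\), and apply the Poincar\'e inequality.

(ii) It suffices to treat \(r=2^{-k}\leq1\).
With
\(\eta:=\min\{\operatorname{dist}(\cdot,\mathbb{R}^{d}\setminus\Omega_{j}),1/\omega\}\),
identity~\eqref{eq:cacc} gives
\(\|\eta\nabla z\|_{L^{2}(\Omega_{j})}\leq C_{0}\|z\|_{L^{2}(\Omega_{j})}\),
where we may take \(C_{0}\geq1\).
Call a dyadic cube good if its diameter is at most \(\eta/(2C_{0})\) at each of
its points.
The maximal good cubes of side at least \(r\), together with the cubes of side
\(r\) that meet \(\Omega_{j}\) and are not good, form a disjoint cover of
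\(\Omega_{j}\).

Consider a cube of side \(s\) in this cover.
Its parent is not good, so either \(s\geq c/\omega\) or the cube lies within
distance \(Cs\) of \(\partial\Omega_{j}\).
There are at most \(C\omega^{d}\) cubes of the first kind, and at most
\(Cs^{1-d}\) of the second kind for each dyadic \(s\geq r\).
The total is at most \(C(r^{1-d}+\omega^{d})\).
If \(\mathcal{E}z\) has zero mean on all of them, then
\[
\|z\|_{L^{2}(\Omega_{j})}^{2}
\leq Cr^{2}\|\nabla\mathcal{E}z\|_{L^{2}}^{2}
+(2C_{0})^{-2}\|\eta\nabla z\|_{L^{2}(\Omega_{j})}^{2}
\leq Cr^{2}\|z\|_{\Omega_{j}}^{2}+\tfrac14\|z\|_{L^{2}(\Omega_{j})}^{2}.
\]
This proves the first estimate.
For the second, impose also the conditions of~(i) on \(\chi_{j}z\).
Then~\eqref{eq:cacc} gives
\(\|\chi_{j}z\|_{\Omega_{j}}^{2}\leq
C\delta^{-2}\|z\|_{L^{2}(\Omega_{j})}^{2}+\frac12\|\chi_{j}z\|_{\Omega_{j}}^{2}\).
\end{proof}

\section{Size of the coarse space}

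\noindent
\textbf{Best extension operator.}
Let \(W_{j}^{0}\) be the space of functions in \(H^{1}(\Omega)\) that vanish
outside \(L_{j}\).
Let \(P_{j}\) be the orthogonal projection of \(H^{1}(\widetilde{\Omega}_{j})\)
on the functions that solve the homogeneous equation in the layer,
\[
\mathcal{L}_{j}:=\{u\in H^{1}(\widetilde{\Omega}_{j}):
a_{\widetilde{\Omega}_{j}}(u,w)=0\ \ \forall w\in W_{j}^{0}\}.
\]

\begin{proposition}\label{prop:best}
There is an admissible \(E_{j}^{\star}\), independent of \(\chi_{j}\), whose
operator~\eqref{eq:R} satisfies \(R_{j}^{\star}=R_{j}P_{j}\) for every admissible
\(E_{j}\).
In particular \(\lambda_{j,n}(E_{j}^{\star})\leq\lambda_{j,n}(E_{j})\) for all
\(n\).
\end{proposition}
\begin{proof}
Define \(G:W_{j}^{0}\to H^{1}(\widetilde{\Omega}_{j})\) and
\(F:H^{1}(\Omega_{j})\to H^{1}(\widetilde{\Omega}_{j})\) by
\[
c_{\widetilde{\Omega}_{j}}(u,Gw)=a_{\widetilde{\Omega}_{j}}(u,w),\qquad
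c_{\widetilde{\Omega}_{j}}(u,Fv)=b_{j}(u,v)-a_{\widetilde{\Omega}_{j}}(u,E_{j}^{0}v),
\]
for all \(u\in H^{1}(\widetilde{\Omega}_{j})\).
By G{\aa}rding's inequality and Rellich's theorem, \(G\) has closed range, which
is therefore \(\mathcal{L}_{j}^{\perp}\).
Its pseudo-inverse \(G^{+}\) is bounded and \(GG^{+}=\mathrm{I}-P_{j}\).
Set \(E_{j}^{\star}:=E_{j}^{0}+G^{+}F\).
This operator is admissible, because \(F\) vanishes on \(V_{j}^{0}\).
With \(R_{j}^{0}\) associated to \(E_{j}^{0}\),
\[
b_{j}(R_{j}^{\star}u,v)=c_{\widetilde{\Omega}_{j}}(u,Fv-GG^{+}Fv)
=c_{\widetilde{\Omega}_{j}}(P_{j}u,Fv)=b_{j}(R_{j}^{0}P_{j}u,v).
\]
Finally \(E_{j}-E_{j}^{0}\) takes values in \(W_{j}^{0}\), so
\(R_{j}=R_{j}^{0}\) on \(\mathcal{L}_{j}\).
\end{proof}

\noindent
\textbf{Upper bound.}
We now quantify the compactness result~\cite[Prop.~1]{PN}.

\begin{proposition}\label{prop:upper}
For \(E=E^{0}\) or \(E=E^{\star}\) and any \(\tau>0\), each subdomain has at most
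\(C(\ell(\sqrt{\tau})^{1-d}+\omega^{d})\) eigenvalues \(\lambda_{j,n}>\tau\).
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:best} it suffices to treat \(E^{0}\).
The \(\varepsilon\)-neighborhood \(\Sigma\) of the Lipschitz boundary
\(\partial\Omega_{j}\) satisfies
\(\int_{\Sigma}|f|\leq C\varepsilon\|f\|_{W^{1,1}(\mathbb{R}^{d})}\).
Use this with \(f=|\mathcal{E}v|^{2}\), and compare \(E_{j}^{0}v\) with
\((1-\operatorname{dist}(\cdot,\Omega_{j})/\varepsilon)_{+}\,\mathcal{E}v\).
We obtain
\begin{equation}\label{eq:E0}
\|E_{j}^{0}v\|_{\Omega}^{2}\leq C\|v\|_{\Omega_{j}}^{2}
+C\varepsilon^{-1}\|v\|_{L^{2}(\Omega_{j})}\|v\|_{\Omega_{j}}.
\end{equation}
The \(W^{1,1}\) trace inequality, applied to products, bounds the boundary terms
in~\eqref{eq:R}.
Since \(\omega\geq1\), it gives
\(|b_{j}(R_{j}u,v)|\leq C\|u\|_{\widetilde{\Omega}_{j}}\|E_{j}^{0}v\|_{\Omega}\).

Impose on \(z=R_{j}u\) the conditions of both parts of Lemma~\ref{lem:codim}.
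By~\eqref{eq:E0},
\[
\tfrac12\|z\|_{\Omega_{j}}^{2}\leq\operatorname{Re}b_{j}(z,z)
\leq C(1+r/\varepsilon)^{1/2}\|u\|_{\widetilde{\Omega}_{j}}\|z\|_{\Omega_{j}}.
\]
Hence
\(\|\chi_{j}R_{j}u\|_{\Omega_{j}}\leq C_{1}\Phi(r)\|u\|_{\widetilde{\Omega}_{j}}\)
on a subspace of codimension at most \(C(r^{1-d}+\omega^{d})\).
Take \(r=\ell(\sqrt{\tau}/C_{1})\), and conclude by the min-max principle
and~\eqref{eq:scaling}.
\end{proof}

\noindent
\textbf{Lower bound.}
We need a piece of interface from which \(\chi_{j}\) grows linearly.

\begin{assumption}\label{hyp:face}
There is \(\alpha\in(0,1/2]\) such that the following holds for each \(j\), in
suitable Cartesian coordinates \(x=(x',x_{d})\).
Let \(\gamma_{j}:=(0,\alpha)^{d-1}\times\{0\}\) and
\(B_{j}:=\{x\in\mathbb{R}^{d}:\operatorname{dist}(x,\gamma_{j})<\alpha\delta\}\).
Then \(B_{j}\) is contained in a subdomain \(\Omega_{i}\) with \(i\neq j\) and
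meets no third subdomain.
Moreover \(B_{j}\cap\Omega_{j}=B_{j}\cap\{x_{d}>0\}\), and
\(\chi_{j}\geq\alpha x_{d}/\delta\) on this set.
\end{assumption}

This holds for a checkerboard whose cells are enlarged by at most a quarter of
their side, with the usual piecewise multilinear partition of unity.
Our main result is the following.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{hyp:face}, for every admissible \(E\) and every
\(\rho>0\),
\begin{equation}\label{eq:lower}
N_{E}(\rho)\geq J\big[c\,\ell(\rho)^{1-d}-C(\delta^{1-d}+\omega^{d})\big].
\end{equation}
\end{theorem}
\begin{proof}
We build a large subspace on which \(T_{E}\) is bounded below.
No bound on \(\|E_{j}\|\) is available.
We therefore use errors that solve the equation in the layer, and we remove the
contribution of the neighbor without estimating its size.

Choose a set \(\mathcal{J}\) of at least \(J/\Lambda\) indices whose subdomains
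are at mutual distance larger than \(4\).
For \(j\in\mathcal{J}\) the sets \(\widetilde{\Omega}_{j}\) are disjoint, and so
are the sets \(B_{j}\).
Let \(r\) satisfy
\begin{equation}\label{eq:r}
\alpha/r\in\mathbb{N},\qquad r\leq c_{0}\min\{\delta,1/\omega\},
\end{equation}
where \(c_{0}<\alpha/4\) is a small constant.
Fix \(j\in\mathcal{J}\), and drop this index from \(\gamma_{j}\) and \(B_{j}\).
Let \((\cdot,\cdot)_{\gamma}\) and \(|\cdot|_{\gamma}\) be the inner product and
norm of \(L^{2}(\gamma)\).
Set \(Z:=(0,\alpha)^{d-1}\times(0,r)\).

\emph{Step 1: impedance data.}
Fix a nonzero \(\varphi\in C_{c}^{\infty}((0,1)^{d-1})\) with zero mean.
Divide \(\gamma\) into \(m=(\alpha/r)^{d-1}\) cubes of side \(r\), and let \(g\)
range over the span of the \(m\) rescaled copies of \(\varphi\).
Then \(|\nabla g|_{\gamma}\leq Cr^{-1}|g|_{\gamma}\).
The trace and Poincar\'e inequalities on cubes of side \(r\) give
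\begin{equation}\label{eq:g}
|(g,v)_{\gamma}|\leq Cr^{1/2}|g|_{\gamma}\|\nabla v\|_{L^{2}(Z)},
\qquad v\in H^{1}(Z),
\end{equation}
and the same estimate holds on the other side of \(\gamma\).

Let \(W\) be the space of functions in \(H^{1}(O_{j})\) that vanish outside
\(\widetilde{\Omega}_{j}\).
If \(2\varepsilon<r\), each \(w\in W\) vanishes on
\((0,\alpha)^{d-1}\times(-r,-2\varepsilon)\), so that
\(|w|_{\gamma}^{2}\leq2\varepsilon\|\nabla w\|_{L^{2}(O_{j})}^{2}\).
In all cases,
\begin{equation}\label{eq:gout}
|(g,w)_{\gamma}|\leq C\min\{r,\varepsilon\}^{1/2}|g|_{\gamma}\|w\|_{O_{j}},
\qquad w\in W.
\end{equation}

\emph{Step 2: an error that produces these data.}
By Lemma~\ref{lem:codim}(i),
\(\operatorname{Re}p_{j}(w,w)\geq\frac12\|w\|_{O_{j}}^{2}\) on a closed subspace
\(W_{1}\subset W\) of codimension at most \(C\omega^{d}\).
The Lax--Milgram lemma gives \(u_{j}\in W_{1}\), depending linearly on \(g\),
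with
\[
p_{j}(u_{j},w)=-(g,w)_{\gamma},\qquad\forall w\in W_{1}.
\]
Under at most \(C\omega^{d}\) conditions on \(g\), this equation holds for all
\(w\in W\).
Extend \(u_{j}\) into \(\Omega_{j}\) by \(\mathcal{E}\).
It vanishes outside \(\widetilde{\Omega}_{j}\), and~\eqref{eq:gout} gives
\begin{equation}\label{eq:u}
\|u_{j}\|_{\Omega}\leq C\min\{r,\varepsilon\}^{1/2}|g|_{\gamma}.
\end{equation}
Do this for each \(j\in\mathcal{J}\), and set \(u:=\sum_{j\in\mathcal{J}}u_{j}\).
Since \((E_{j}v)|_{O_{j}}\in W\), formula~\eqref{eq:R} shows that
\(z:=R_{j}u=R_{j}u_{j}\) solves
\begin{equation}\label{eq:z}
b_{j}(z,v)=(g,v)_{\gamma},\qquad\forall v\in H^{1}(\Omega_{j}),
\end{equation}
whatever \(E_{j}\) is.
In particular \(u\) determines all the data \(g\).

Impose on \(z\) the conditions of Lemma~\ref{lem:codim}(i), and those of
Lemma~\ref{lem:codim}(ii) with \(Mr\) in place of \(r\).
We fix the constant \(M\) so large that there are at most \(m/2+C\omega^{d}\) of
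them.
By~\eqref{eq:g} and~\eqref{eq:z},
\begin{equation}\label{eq:zupper}
\|z\|_{\Omega_{j}}\leq Cr^{1/2}|g|_{\gamma},\qquad
\|\chi_{j}z\|_{\Omega_{j}}\leq C_{2}A,\qquad
A:=\delta^{-1}r^{3/2}|g|_{\gamma}.
\end{equation}

\emph{Step 3: a lower bound for \(\chi_{j}z\).}
Test~\eqref{eq:z} with \(v=g(x')(1-x_{d}/r)\) in \(Z\) and \(v=0\) elsewhere:
\[
|g|_{\gamma}^{2}=\int_{Z}\mu\nabla z\cdot\nabla\bar v
-\omega^{2}\int_{Z}\nu z\bar v-\imath\omega(z,g)_{\gamma}.
\]
By~\eqref{eq:g} and~\eqref{eq:zupper}, the last two terms are bounded by
\(C\omega r|g|_{\gamma}^{2}\).
On each slice \(x_{d}=\text{const}\), the \(L^{2}\) norm of \(\nabla v\) is at
most \(Cr^{-1}|g|_{\gamma}\).
For \(\theta\in(0,1)\), the part of the first integral over \(x_{d}<\theta r\) is
thus bounded by \(C\sqrt{\theta}\,|g|_{\gamma}^{2}\).
Fix \(c_{0}\) and \(\theta\) so that these contributions total at most
\(\frac12|g|_{\gamma}^{2}\).
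On \(Z':=Z\cap\{x_{d}>\theta r\}\) we obtain
\[
\|\nabla z\|_{L^{2}(Z')}\geq cr^{1/2}|g|_{\gamma}.
\]
On \(Z'\) we also have \(\chi_{j}\geq\alpha\theta r/\delta\), and therefore
\[
\frac{\alpha\theta r}{\delta}|\nabla z|
\leq|\nabla(\chi_{j}z)|+\frac{|z|}{\delta}
\leq|\nabla(\chi_{j}z)|+\frac{|\chi_{j}z|}{\alpha\theta r}.
\]
Since \(\chi_{j}z\) vanishes on \(\gamma\), we have
\(\|\chi_{j}z\|_{L^{2}(Z)}\leq r\|\nabla(\chi_{j}z)\|_{L^{2}(Z)}\).
It follows that
\begin{equation}\label{eq:zlower}
\|\chi_{j}z\|_{Z}\geq c_{1}A.
\end{equation}

\emph{Step 4: the neighbor cannot cancel \(\chi_{j}z\).}
In \(B\) we have \(T_{E}u=\chi_{j}z+y\), where \(y:=\chi_{i}R_{i}u\).
There \(R_{i}u\) solves the homogeneous equation, and
\(\chi_{i}=1-\chi_{j}\geq1/2\).
Let \(B'\) be the \(\alpha\delta/2\)-neighborhood of \(\gamma\).
Take a cut-off \(\eta\) equal to \(1\) on \(Z\) and to \(0\) outside \(B'\), with
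\(|\nabla\eta|\leq C/\delta\).
Identity~\eqref{eq:cacc} with the weight \(\eta\chi_{i}\) gives
\[
\|y\|_{Z}\leq C(\delta^{-1}+\omega)\|R_{i}u\|_{L^{2}(B')}
\leq C(\delta^{-1}+\omega)\|y\|_{L^{2}(B')}.
\]
Let \(\kappa:=\min\{1,c_{1}/(2C_{2})\}\), and take a grid of side
\(c\kappa\min\{\delta,1/\omega\}\).
The cubes that meet \(B'\) lie in \(B\).
Since \(|B|\leq C\delta\), there are at most \(C(\delta^{1-d}+\omega^{d})\) of
them.
Require \(y\) to have zero mean on each.
These are linear conditions on the family of all data \(g\), and they give
\(\|y\|_{Z}\leq\kappa\|y\|_{B}\).
By~\eqref{eq:zupper} and~\eqref{eq:zlower},
\[
c_{1}A\leq\|T_{E}u\|_{Z}+\|y\|_{Z}
\leq\|T_{E}u\|_{B}+\kappa\big(\|T_{E}u\|_{B}+C_{2}A\big).
\]
Thus \(\|T_{E}u\|_{B}\geq c_{1}A/4\).
By~\eqref{eq:u}, this is at least \(c_{2}\Phi(r)\|u_{j}\|_{\Omega}\), for a
constant \(c_{2}\leq1\).

\emph{Step 5: counting.}
Summing the squares over \(j\in\mathcal{J}\), we get
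\(\|T_{E}u\|_{\Omega}\geq c_{2}\Phi(r)\|u\|_{\Omega}\) on a subspace of
dimension at least
\[
|\mathcal{J}|\,\big[m/2-C(\delta^{1-d}+\omega^{d})\big].
\]
If \(\|T_{E}-Q\|\leq\rho<c_{2}\Phi(r)\), then \(Q\) is injective on this
subspace.
Let \(r_{0}:=\ell(2\rho/c_{2})\leq C\ell(\rho)\).
If \(2r_{0}\leq c_{0}\min\{\delta,1/\omega\}\), some \(r\in[r_{0},2r_{0}]\)
satisfies~\eqref{eq:r}, and~\eqref{eq:lower} follows.
Otherwise \(\ell(\rho)^{1-d}\leq C(\delta^{1-d}+\omega^{d})\), and the right-hand
side of~\eqref{eq:lower} is negative once its constant \(C\) is large enough.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let Assumption~\ref{hyp:face} hold, and let \(U_{\tau}\) be built from \(E^{0}\)
or \(E^{\star}\).
If \(\ell(\sqrt{\tau})\leq c\min\{\delta,\omega^{-d/(d-1)}\}\), then
\[
cJ\,\ell(\sqrt{\tau})^{1-d}\leq\dim U_{\tau}\leq CJ\,\ell(\sqrt{\tau})^{1-d}.
\]
Moreover \(\|T_{E}-Q\|\geq c\sqrt{\tau}\) for every admissible \(E\) and every
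\(Q\) of rank at most \(\dim U_{\tau}\).
\end{corollary}
\begin{proof}
The hypothesis makes \(\delta^{1-d}+\omega^{d}\) small compared with
\(\ell(\sqrt{\tau})^{1-d}\).
The upper bound then follows from Proposition~\ref{prop:upper}.
The lower bound follows from Theorem~\ref{th:lower} with
\(\rho=\Lambda\sqrt{\tau}\), the first estimate in~\eqref{eq:PN},
and~\eqref{eq:scaling}.
Finally, suppose that \(\|T_{E}-Q\|\leq\rho\) with \(0<\rho\leq\sqrt{\tau}\).
Theorem~\ref{th:lower} and~\eqref{eq:scaling} give
\(\ell(\sqrt{\tau})\leq C\ell(\rho)\leq C(\rho/\sqrt{\tau})^{2/3}\ell(\sqrt{\tau})\),
so that \(\rho\geq c\sqrt{\tau}\).
\end{proof}

\noindent
\textbf{Consequences.}
In the range of Corollary~\ref{cor:sharp}, the contraction factor
\(\sigma\Lambda\sqrt{\tau}\) of~\cite{PN} is optimal up to a factor \(C\sigma\),
among all coarse spaces of the same size and all extension operators.
The two terms in~\eqref{eq:ell} describe two regimes.

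If \(\varepsilon\geq\delta\rho\), the required size per subdomain is of order
\((\delta\rho)^{1-d}\), and widening the layer gains at most a constant.
Thus the extension layer does not play the role of the oversampling
in~\cite{BL,MAS,MASZ}, where the local eigenvalues decay nearly exponentially.
In those works \(\chi_{j}\) vanishes near the artificial boundary of the local
problem, which Assumption~\ref{hyp:face} excludes.

If \(\varepsilon<\delta\rho\), the size is of order
\((\varepsilon\delta^{2}\rho^{2})^{-(d-1)/3}\).
Even for \(\rho=1\), it grows like \(\varepsilon^{-(d-1)/3}\) as the layer
shrinks.
The closest earlier estimates are upper bounds for the norm of the discrete
\(R_{j}\), which contain a factor \((\omega h)^{-1/2}\) for a layer of one element
of size \(h\)~\cite{HL,MASZ}.
We know of no earlier lower bound that covers all extension operators and all
coarse spaces.
We do not treat finite elements, and our bounds do not match outside the range of
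Corollary~\ref{cor:sharp}.

\section{An example: prescribing the one-level spectrum}

Theorem~\ref{th:lower} concerns the reduction of the error in one step, which is
the quantity estimated in~\cite{PN}.
We now show that it has no analogue for the spectral radius.
It is noted in~\cite{PN} that the iterates may depend on \(E\) when three
subdomains overlap.
We find that this dependence is essentially unrestricted.
In this section the problem and the decomposition are fixed, constants may depend
on them, and neither Assumption~\ref{hyp:face} nor the normalization of lengths
is used.

\smallskip
\noindent
\textbf{Decompositions with cross points.}
Write \(i\to j\) if \(\chi_{i}\) does not vanish identically on \(L_{j}\).
Say that \(j\) \emph{sees} a pair \(\{i,k\}\) of distinct indices if
\(\Omega_{i}\cap\Omega_{k}\) is connected and \(L_{j}\) contains a connected open
set \(\mathcal{O}\) with the following properties:
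\(\chi_{i}+\chi_{k}=1\) on \(\mathcal{O}\), and \(\mathcal{O}\) contains a ball
where \(\chi_{i}=1\) and a ball where \(\chi_{k}=1\).

\begin{assumption}\label{hyp:cross}
(a) No subdomain is contained in another.
(b) If \(i\to j\), then \(j\) sees a pair containing \(i\).
(c) For each \(x\in\Omega\), the graph on \(\{i:x\in\Omega_{i}\}\) whose edges
are the pairs seen by some index is connected.
(d) The directed graph of arrows is strongly connected, and some three indices
are joined pairwise by arrows in both directions.
\end{assumption}

Checkerboards satisfy this assumption for any partition of unity and arbitrarily
thin layers.
Indeed, let \(\Omega\) be a box tiled by unit cubes indexed by
\(j\in\mathbb{Z}^{d}\), with at least two cubes in each direction.
Let \(\Omega_{j}\) and \(\widetilde{\Omega}_{j}\) be cube \(j\) enlarged within
\(\Omega\) by \(s\) and by \(s+t\) on each side, where \(0<s,t\leq1/4\).
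Then \(L_{j}\) meets only the subdomains of the neighbors, \(|i-j|_{\infty}=1\).
For a neighbor \(i\), let \(x_{i}\) be the center of cube \(j\) translated by
\((\frac12+s+\frac t2)(i-j)\).
This point lies in \(L_{j}\), and in the closure of no subdomain but
\(\Omega_{i}\).
So \(i\to j\) holds exactly for neighbors, which gives~(d), and (a) is clear.
If two neighbors \(i,k\) of \(j\) share a face, a thin tube around
\([x_{i},x_{k}]\) shows that \(j\) sees \(\{i,k\}\).
Every neighbor of \(j\) belongs to such a pair, which gives~(b).
Any two cubes sharing a face have a common neighbor, which gives~(c).

\smallskip
\noindent
\textbf{Effect of the extension operators.}
Let \(\mathcal{H}\) be the orthogonal sum of the spaces \(\mathcal{H}_{j}\), and
let \(Xz:=\sum_{j}\chi_{j}z_{j}\).
The map \(X:\mathcal{H}\to H^{1}(\Omega)\) is compact, by~\eqref{eq:cacc} and
Rellich's theorem.
With \(R_{E}u:=(R_{j}u)_{j}\) we have \(T_{E}=XR_{E}\).
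Hence \(T_{E}\) and \(S_{E}:=R_{E}X\) have the same nonzero eigenvalues, with the
same algebraic multiplicities.
Write \(S^{0}:=S_{E^{0}}\).
By~\eqref{eq:R}, its block \(S^{0}_{ji}\) vanishes unless \(i\to j\).

For \(\psi\in C_{c}^{\infty}(L_{j})\) and \(\xi\in\mathcal{H}_{j}\), subtracting
\(\overline{b_{j}(\xi,v)}\,\psi\) from \(E_{j}v\) preserves admissibility.
By~\eqref{eq:R}, it adds \(a(u,\psi)\xi\) to \(R_{j}u\).
Let \(\mathcal{F}\) be the span of the operators \(z\mapsto a(Xz,\psi)\xi\), over
all \(j\), \(\psi\) and \(\xi\).
Then every element of \(S^{0}+\mathcal{F}\) equals \(S_{E}\) for an admissible
\(E\).
Set
\[
\mathcal{D}_{j}:=\{z\in\mathcal{H}:a(Xz,\psi)=0\ \ \forall\psi\in C_{c}^{\infty}(L_{j})\}.
\]

\begin{lemma}\label{lem:observe}
Let Assumption~\ref{hyp:cross} hold.
\begin{enumerate}
\item[(i)] Every bounded finite rank operator \(\mathcal{H}\to\mathcal{H}_{j}\)
that vanishes on \(\mathcal{D}_{j}\) belongs to the norm closure of
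\(\mathcal{F}\).
\item[(ii)] There are bounded operators \(\Theta_{j}\) on \(\mathcal{H}\) such
that \(\Theta_{j}\) vanishes on \(\mathcal{D}_{j}\) and
\(\sum_{j}\Theta_{j}=\mathrm{I}\).
\item[(iii)] Let \(i\to j\) and \(t>0\).
There are subspaces of \(\mathcal{H}_{i}\) of any finite dimension, orthogonal to
any given finite dimensional space, whose orthogonal projection has norm at most
\(t\) on \(\mathcal{D}_{j}\).
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The functionals \(a(X\cdot,\psi)\), \(\psi\in C_{c}^{\infty}(L_{j})\), form a
vector space with common kernel \(\mathcal{D}_{j}\).
They are therefore dense in the annihilator of \(\mathcal{D}_{j}\).

For the other two parts we first prove that
\begin{equation}\label{eq:jump}
z\in\mathcal{D}_{j}\ \text{ and }\ j\text{ sees }\{i,k\}
\quad\Longrightarrow\quad z_{i}=z_{k}\ \text{ in }\Omega_{i}\cap\Omega_{k}.
\end{equation}
The interior of \(\{x\in\mathcal{O}:\chi_{k}(x)=0\}\) is a nonempty proper subset
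of \(\mathcal{O}\), so it has a boundary point \(x\in\mathcal{O}\).
As \(\chi_{i}(x)=1\), some ball \(B\) centered at \(x\) lies in
\(\mathcal{O}\cap\Omega_{i}\).
In \(B\), the function \(Xz-z_{i}=\chi_{k}(z_{k}-z_{i})\) solves the homogeneous
equation and vanishes on a nonempty open subset.
By unique continuation it vanishes in \(B\).
Since \(\chi_{k}\not\equiv0\) in \(B\), we get \(z_{i}=z_{k}\) on a nonempty open
subset of \(\Omega_{i}\cap\Omega_{k}\).
Unique continuation again gives~\eqref{eq:jump}.

(ii) Let \(\Delta z\) be the family of the jumps
\(z_{i}-z_{k}\in H^{1}(\Omega_{i}\cap\Omega_{k})\) over all seen pairs.
In \(\Omega_{j}\) we have \(Xz-z_{j}=\sum_{i}\chi_{i}(z_{i}-z_{j})\).
Assumption~\ref{hyp:cross}(c), applied pointwise to values and gradients, gives
\(\|Xz-z_{j}\|_{\Omega_{j}}\leq C\|\Delta z\|\).
Moreover
\[
a(Xz,v)=\textstyle\sum_{j}a_{\Omega_{j}}(Xz-z_{j},\chi_{j}v),
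\qquad\forall v\in H^{1}(\Omega).
\]
Well-posedness gives \(\|Xz\|_{\Omega}\leq C\|\Delta z\|\), hence
\(\|z\|\leq C\|\Delta z\|\).
So \(\Delta\) has a bounded left inverse.
Assign each seen pair to one index that sees it, and let \(\Theta_{j}z\) be this
left inverse applied to the jumps assigned to \(j\).
By~\eqref{eq:jump}, \(\Theta_{j}\) vanishes on \(\mathcal{D}_{j}\).

(iii) Let \(j\) see \(\{i,k\}\).
The connected set \(\Omega_{k}\) meets \(\Omega_{i}\) and is not contained in it,
so it contains a point of \(\Gamma_{i}\).
Let \(B\) be a ball centered there with \(2B\subset\Omega_{k}\).
The solutions of \(b_{i}(\xi,v)=\int_{\Gamma_{i}}g\bar v\), with
\(g\in L^{2}(\Gamma_{i})\) supported in \(\frac12B\), form an infinite
dimensional subspace of \(\mathcal{H}_{i}\).
Take an orthonormal sequence \(\xi_{n}\) in it, orthogonal to the given space.
By~\eqref{eq:cacc} with a weight vanishing on \(\frac12B\), and by Rellich's
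theorem,
\(\|\xi_{n}\|_{\Omega_{i}\setminus B}\leq C\|\xi_{n}\|_{L^{2}(\Omega_{i})}\to0\).
For \(z\in\mathcal{D}_{j}\), property~\eqref{eq:jump} gives
\[
c_{\Omega_{i}}(z_{i},\xi_{n})
=c_{\Omega_{i}\setminus B}(z_{i},\xi_{n})+c_{\Omega_{i}\cap B}(z_{k},\xi_{n}).
\]
The restriction \(\mathcal{H}_{k}\to H^{1}(B)\) is compact, again
by~\eqref{eq:cacc}, and \(\xi_{n}\) tends weakly to zero.
Both terms thus tend to zero uniformly for \(\|z\|\leq1\).
The span of finitely many \(\xi_{n}\) with large indices has the required
property.
\end{proof}

\noindent
\textbf{Eigenvalue assignment.}
By part~(iii), a subdomain can pass data to a neighbor in directions that hardly
interact with \(S^{0}\).
We use these directions as the memory of a feedback law.
Decentralized dynamic feedback~\cite{WD} and the compensation of delays by a
predictor~\cite{MO} are classical in control theory.
The point here is that the extension operators can implement both.

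\begin{theorem}\label{th:spectrum}
Let Assumption~\ref{hyp:cross} hold.
Let \(\rho>0\), \(m\geq0\), and let \(\zeta_{1},\dots,\zeta_{m}\) be distinct
complex numbers of modulus larger than \(\rho\).
There is an admissible \(E\), differing from \(E^{0}\) by operators of finite
rank, such that the eigenvalues of \(T_{E}\) of modulus at least \(\rho\) are
exactly \(\zeta_{1},\dots,\zeta_{m}\), and these are simple.
\end{theorem}
\begin{proof}
\emph{Step 1: notation.}
The graph of arrows is strongly connected and has closed walks of lengths \(2\)
and \(3\).
Hence there is \(q\geq1\) such that every ordered pair of indices is joined by a
walk of exactly \(q\) arrows.
Let \(Y=\bigoplus_{j}Y_{j}\), with \(Y_{j}\subset\mathcal{H}_{j}\) finite
dimensional, and let \(\Pi\) be the orthogonal projection on \(Y\).
Set
\[
K:=\Pi S^{0}\Pi,\qquad G_{i}:=K^{q+1}\Theta_{i}\Pi,
\qquad\text{so that}\qquad\textstyle\sum_{i}G_{i}=K^{q+1}.
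\]
Since \(S^{0}\) is compact, for any \(t>0\) we can choose \(Y\) so that
\begin{equation}\label{eq:t}
\|K-S^{0}\|\leq t,\qquad\|G_{i}-(S^{0})^{q+1}\Theta_{i}\|\leq t\quad\forall i.
\end{equation}

A \emph{line} along a walk \(j_{0}\to\dots\to j_{k}\) consists of \(k\)
\emph{registers}, which are copies of one finite dimensional Hilbert space.
Register \(s\) is written by \(j_{s-1}\) and read by \(j_{s}\).
At each time step the first register receives an input from \(j_{0}\), and each
other register receives the old content of the preceding one.
The content of the last register is the output.
At any time \(n\geq k\) it equals the input of time \(n-k\), whatever the initial
contents were.

\emph{Step 2: a nilpotent system.}
Consider the recursion \(z^{n+1}=Kz^{n}+y^{n}\) in \(Y\), with the following
lines, whose registers are copies of \(Y\).
For each pair \((i,j)\), one line of length \(q\) from \(i\) to \(j\) has input
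\(G_{i}z^{n}\) and output \(f_{ij}^{n}\).
For each \((i,j,k)\) such that \(1\leq k\leq q\) and a walk of length \(k\) leads
from \(i\) to \(j\), one line along such a walk has input \(y_{i}^{n}\) and output
\(f_{ijk}^{n}\).
Define
\[
y_{j}^{n}:=-\Big(\sum_{i}f_{ij}^{n}+\sum_{i,k}K^{k}f_{ijk}^{n}\Big)_{j}\in Y_{j}.
\]
One time step is then a linear map \(\mathcal{N}\) on the orthogonal sum of \(Y\)
and the registers.
The number of registers does not depend on \(Y\), so \(\|\mathcal{N}\|\) is
bounded independently of \(Y\).

The block \((K^{k})_{ji}\) vanishes unless a walk of length \(k\) leads from
\(i\) to \(j\).
For \(n\geq q\) we therefore have
\(y^{n}=-K^{q+1}z^{n-q}-\sum_{k=1}^{q}K^{k}y^{n-k}\), and so
\[
z^{n+1}=K^{q+1}z^{n-q}+\textstyle\sum_{k=0}^{q}K^{k}y^{n-k}=0.
\]
Thus \(z^{n}=0\) and \(y^{n}=z^{n+1}-Kz^{n}=0\) for \(n\geq q+1\).
All registers are zero \(q\) steps later, which means that
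\(\mathcal{N}^{2q+1}=0\).

\emph{Step 3: a system with given eigenvalues.}
This step is omitted if \(m=0\).
Choose \(s>0\) so that the closed discs of radius \(2s\) around the
\(\zeta_{k}\) are disjoint and lie in \(\{|\zeta|>\rho\}\).
Let \(w\) range over the polydisc
\(\mathbb{D}:=\{w\in\mathbb{C}^{m}:|w_{k}-\zeta_{k}|\leq s\ \forall k\}\).
Fix an integer \(M\geq1\) with \(|\sum_{k}w_{k}|/M\leq\rho/2\) on \(\mathbb{D}\).
The roots of the following polynomial sum to zero, so we can write
\begin{equation}\label{eq:poly}
\Big(\zeta+\frac1M\sum_{k}w_{k}\Big)^{M}\prod_{k}(\zeta-w_{k})
=\zeta^{m+M}+\sum_{k=2}^{m+M}\pi_{k}(w)\,\zeta^{m+M-k}.
\end{equation}
One of the three indices of Assumption~\ref{hyp:cross}(d) has closed walks of
every length \(k\geq2\).
For \(2\leq k\leq m+M\), place a scalar line along such a walk.
Give all these lines the same input \(-\sum_{k}\pi_{k}(w)f_{k}\), where \(f_{k}\)
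is the output of the line of length \(k\).
Let \(\mathcal{C}(w)\) be the resulting map on these registers.

After \(m+M\) steps all lines hold the same history of inputs.
On the invariant subspace of such states, \(\mathcal{C}(w)\) acts as the
companion matrix of~\eqref{eq:poly}.
Its eigenvalues of modulus larger than \(\rho/2\) are therefore
\(w_{1},\dots,w_{m}\), and they are simple.

\emph{Step 4: realization by extension operators.}
Use Lemma~\ref{lem:observe}(iii) to identify each register written by \(i\) and
read by \(j\) isometrically with a subspace of \(\mathcal{H}_{i}\) whose
projection has norm at most \(t\) on \(\mathcal{D}_{j}\).
Choose these subspaces orthogonal to \(Y\) and to each other.
We obtain the orthogonal sum
\(\mathcal{A}(w):=\mathcal{N}\oplus\mathcal{C}(w)\oplus0\) on \(\mathcal{H}\).

Let \(\mathcal{A}_{j}(w)\) be the component of \(\mathcal{A}(w)-K\) with values
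in \(\mathcal{H}_{j}\).
The vector \(\mathcal{A}_{j}(w)z\) consists of \(y_{j}\) and of the new contents
of the registers written by \(j\).
It is a linear function of \(G_{j}z\) and of the registers read by \(j\), with
norm bounded independently of \(Y\), \(t\) and \(w\).
Since \(\Theta_{j}\) vanishes on \(\mathcal{D}_{j}\), it follows
from~\eqref{eq:t} that \(\mathcal{A}_{j}(w)\) has norm at most \(Ct\) on
\(\mathcal{D}_{j}\).
Composing it on the right with the projection on \(\mathcal{D}_{j}^{\perp}\)
therefore changes it by at most \(Ct\).

The resulting operator is an affine function of the numbers \(\pi_{k}(w)\), and
Lemma~\ref{lem:observe}(i) applies to each of its finitely many coefficients.
Approximating these by elements of \(\mathcal{F}\), we obtain a continuous family
\(S(w)\in S^{0}+\mathcal{F}\) with
\begin{equation}\label{eq:close}
\|S(w)-\mathcal{A}(w)\|\leq Ct,\qquad w\in\mathbb{D},
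\end{equation}
where \(C\) does not depend on \(t\).

\emph{Step 5: conclusion.}
The resolvent of \(\mathcal{A}(w)\) is bounded on
\(\{|\zeta|\geq\rho,\ |\zeta-w_{k}|\geq s\ \forall k\}\), uniformly in \(t\) and
\(w\).
For \(\mathcal{N}\) this follows from
\((\zeta-\mathcal{N})^{-1}=\sum_{k=0}^{2q}\zeta^{-k-1}\mathcal{N}^{k}\), and for
\(\mathcal{C}(w)\) from compactness.
Take \(t\) small.
By~\eqref{eq:close}, this set remains in the resolvent set along the segment from
\(\mathcal{A}(w)\) to \(S(w)\), so the ranks of the Riesz projections are
preserved.
Hence \(S(w)\) has exactly one eigenvalue \(w'_{k}(w)\) in each disc
\(|\zeta-w_{k}|<s\).
It is simple and continuous in \(w\), and there is no other eigenvalue of modulus
at least \(\rho\).

If \(m=0\) the proof is complete.
Otherwise, the continuous map \(w\mapsto(\zeta_{k}+w_{k}-w'_{k}(w))_{k}\) sends
\(\mathbb{D}\) into itself.
By Brouwer's theorem it has a fixed point, and there \(w'_{k}=\zeta_{k}\) for all
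\(k\).
\end{proof}

\noindent
\textbf{Consequences.}
For a fixed problem on a fixed checkerboard, the spectral radius of \(T_{E}\)
takes every value in \((0,\infty)\) as \(E\) varies.
With \(m=0\), the one-level method converges at any prescribed asymptotic rate,
without a coarse space.
With \(|\zeta_{1}|>1\) it diverges for some initial error.
With \(\zeta_{1}=1\) the preconditioned operator \(\mathrm{I}-T_{E}\) is singular.
A convergence or divergence theorem for one-level ORAS on such a decomposition
must therefore use more about \(E\) than the properties required in~\cite{PN}.

Some geometric hypothesis is necessary.
Suppose that on each connected component of each layer one of the \(\chi_{i}\)
equals \(1\), as for strips with small overlap and thin layers.
Then \(a(Xz,w)=\sum_{i}a_{\Omega_{i}}(z_{i},\chi_{i}w)=0\) for all
\(w\in W_{j}^{0}\), and \(S_{E}\) does not depend on \(E\).

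The closest earlier constructions of very fast one-level methods change the
transmission conditions.
They use exact Dirichlet-to-Neumann maps on strips~\cite{NRS}, or communication
between all pairs of subdomains for general decompositions~\cite{GK}, and they
terminate in finitely many steps.
Theorem~\ref{th:spectrum} does not give finite termination.
On the other hand, it keeps the impedance conditions, and each subdomain uses the
residual only in \(\widetilde{\Omega}_{j}\).
It is an existence result and not a practical algorithm: the operators \(E_{j}\)
depend on the global problem, and we have no bound on their norms.
Under Assumption~\ref{hyp:face}, Theorem~\ref{th:lower} applies to them as well,
so their gain is only asymptotic.

\end{document}
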